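# THE WORST-CASE NUMBER OF BREAKING POINTS IN MINIMIZING THE PRODUCT OF TWO DISCRETE CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric method of Nghia, Chinh and Duong minimizes the product of two positive separable convex functions over a general supermatroid by visiting all breaking points of an objective curve. For $n\ge3$ variables with values in $\{0,\dots,U\}$, it is shown that there are at most $\bigl(n+\frac12(n-2)\lfloor 4n/3\rfloor\bigr)U$ breaking points, and that the coefficient of $U$ is best possible for every such $n$. The best coefficients are also found when one factor is linear, when the sum of the variables is constant, and when both conditions hold. The examples approach these bounds as $U\to\infty$. Their only constraints are bounds on the variables and on their sum.

## 1. Introduction

A product $fg$ of two positive functions can be minimized over a finite set $D$ by following the curve $\varphi(t)=\min_{x\in D}(f(x)+tg(x))$. Nghia, Chinh and Duong [1] gave such an algorithm for separable convex $f,g$ and a general supermatroid $D$. It spends at least one iteration on each breaking point of $\varphi$. They proved that it is finite, and they observed about $2n$ breaking points on random quadratic problems with $n$ variables. Earlier, Katoh and Ibaraki [2] had computed $\varphi$ for the resource allocation problem, in which the variables are bounded and have a prescribed sum. We ask how many breaking points there can be when each variable ranges over $\{0,\dots,U\}$.

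The closest earlier results come from combinatorial geometry. Dey [3] showed that a parametric matroid with $m$ elements and rank $k$ has $O(mk^{1/3})$ breaking points, and Eppstein [4] gave a matching lower bound. Splitting each variable into $U$ elements therefore gives $O((nU)^{4/3})$ for the integer bases of a polymatroid. The resource allocation problem corresponds to the planar $k$-set problem, where the exponent $4/3$ has recently been lowered by an unspecified constant for halving lines [5]. Points on a fixed number of convex curves have linearly many $k$-sets [6].

In the other direction, Tóth [7] and Nivasch [8] constructed point sets with many halving lines. Nivasch's points lie on few parallel lines (see also [9]), and a lower bound of order $n^2U$ for large $U$ can be extracted from his construction. To our knowledge, the exact rate of growth in $U$ has not been determined, even for the resource allocation problem.

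We determine this rate for every $n\ge3$ in four classes of problems. In each class there are at most $\gamma U$ breaking points, with $\gamma$ given in Table 1, and no smaller coefficient is valid for all $U$.

**Table 1.** The best coefficient $\gamma$ for $n\ge 3$

| | $D$ a general supermatroid | in addition, $\sum_j x_j$ constant on $D$ |
|---|---|---|
| $f,g$ separable convex | $n+\frac12(n-2)\lfloor 4n/3\rfloor$ | $(n-1)\lfloor n/2\rfloor$ |
| in addition, $g$ linear | $\lceil n(n+1)/3\rceil$ | $\lfloor n^2/4\rfloor$ |

Section 2 proves the upper bounds. Section 3 adapts Nivasch's construction to prescribed slopes and to a prescribed set of lines of smallest slope. This allows several copies of the construction to be combined in one problem, which is done in Section 4. Section 5 gives the examples for the four classes.

## 2. Bounding the number of breaking points over an arbitrary general supermatroid

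Throughout, $n\ge3$ and $D\subset\{0,\dots,U\}^n$ is a nonempty general supermatroid in the sense of [1]. Put
$$r(x,y)=\tfrac12\Bigl(\sum_j|x_j-y_j|+\Bigl|\sum_j(x_j-y_j)\Bigr|\Bigr).$$
We need only the following part of the definition.

(E) *For $x,y\in D$, the vector $y-x$ is a sum of $r(x,y)$ steps $s$, each of the form $\pm e_i$ or $e_i-e_j$ and each satisfying $x+s\in D$.*

Every step has $r$-length 1. Equality thus holds in the triangle inequality, and the steps do not cancel in any coordinate.

Let $f(x)=\sum_jf_j(x_j)$ and $g(x)=\sum_jg_j(x_j)$, with $f_j,g_j$ convex on $\{0,\dots,U\}$. A linear function may have a constant term. Let $0<t_1<\dots<t_N$ be the breaking points of
$$\varphi(t)=\min\{f(x)+tg(x):x\in D\},\qquad t\ge0. \tag{1}$$
Put $t_0=0$ and $t_{N+1}=\infty$, and choose a solution $x^i$ that is optimal for all $t$ between $t_{i-1}$ and $t_i$.

An *item* of the variable $j$ is a pair $p=(j,k)$ with $1\le k\le U$. We set
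$$a_p=f_j(k)-f_j(k-1),\qquad b_p=g_j(k)-g_j(k-1),\qquad c_p(t)=a_p+tb_p,$$
and call $c_p(t)$ its *cost*. A vector $x$ *holds* $(j,k)$ if $k\le x_j$. Up to a term independent of $x$, the objective in (1) is the total cost of the items held. By convexity, the points $(a_p,b_p)$ of one variable form a chain in the coordinatewise order.

An item is *rising* if $a_p<0<b_p$, and *falling* if $b_p<0<a_p$. No variable has items of both kinds.

Adding a sufficiently small linear function to $g$ does not decrease $N$. Indeed, fix one parameter inside each of the $N+1$ intervals. The new optimal solutions at these parameters are among the old ones, so the new curve still has $N+1$ different slopes. In this section we may therefore assume that no $b_p$ is zero, and that $b_p\ne b_q$ for items of different variables.

LEMMA 1. *For $1\le i\le N$, the items held by exactly one of $x^i,x^{i+1}$ can be partitioned into one or more moves of the following kinds:*

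*a) an exchange $p\to q$, in which $p$ is released, $q$ is acquired, $a_p<a_q$ and $b_p>b_q$;*

*b) the release of a rising item whose cost vanishes at $t_i$;*

*c) the acquisition of a falling item whose cost vanishes at $t_i$.*

PROOF. Apply (E) to $x=x^i$ and $y=x^{i+1}\neq x$. Since there is no cancellation, the released and acquired items can be distributed among the steps according to their variables.

For a step $s$ with released item $p$ and acquired item $q$, put $\delta_s=c_q-c_p$, where a missing item has cost zero. Convexity and the optimality of $x$ give
$$\delta_s(t)\ge (f+tg)(x+s)-(f+tg)(x)\ge0\qquad(t_{i-1}\le t\le t_i).$$
Both $x$ and $y$ are optimal at $t_i$, so $\sum_s\delta_s(t_i)=0$. Hence every $\delta_s$ vanishes at $t_i$. Its slope is nonzero by our assumption, so the slope is negative and $\delta_s(0)>0$. These are the stated conditions. The lemma is proved.

Form a directed graph on the items, with one arc for each exchange at each breaking point. Let $d_p$ be the outdegree of $p$ minus its indegree. Let $\sigma_p$ be the number of moves of kinds b) and c) involving $p$. Since $c_p$ has only one zero, $\sigma_p\in\{0,1\}$.

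Let $w_p\in\{-1,0,1\}$ be the indicator that $x^1$ holds $p$ minus the indicator that $x^{N+1}$ holds $p$. Counting releases and acquisitions gives
$$d_p=w_p-\sigma_p\ \text{ if } p \text{ is not falling},\qquad d_p=w_p+\sigma_p\ \text{ if } p\text{ is not rising}. \tag{2}$$

The graph is acyclic, because $b$ decreases along arcs. Its arcs can therefore be partitioned into $\nu=\frac12\sum_p|d_p|$ directed paths, with $\max(d_p,0)$ paths starting and $\max(-d_p,0)$ paths ending at $p$. Write $|\pi|$ for the number of arcs of a path $\pi$. Lemma 1 yields
$$N\le\sum_p\sigma_p+\sum_\pi|\pi|. \tag{3}$$

LEMMA 2. *a) The items of a path belong to different variables.*

*b) A path starting at a falling item contains only falling items. A path ending at a rising item contains only rising items.*

*c) $N\le nU+\sum_\pi(|\pi|-1)$.*

PROOF. Along a path, $a$ increases strictly and $b$ decreases strictly. This gives a) and b).

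If a path starts at an item $p$ that is not falling, then (2) forces $d_p=1$ and $\sigma_p=0$. Otherwise the path ends at a falling item $p$, and (2) forces $d_p=-1$ and $\sigma_p=0$. Since $|d_p|=1$, different paths give different items. Thus $\sum_p\sigma_p\le nU-\nu$, and c) follows from (3).

THEOREM 1. *In each class of Table 1 we have $N\le\gamma U$.*

PROOF. a) *The general class.* Suppose first that there are no falling items. Let $i$ be the number of variables with $x^1_j<x^{N+1}_j$. By (2), their items satisfy $-2\le d_p\le0$, and all other items satisfy $|d_p|\le1$. Hence $\nu\le(n-i)U$ and $2\nu\le(n+i)U$, so that
$$2\nu\le\min(2n-2i,\ n+i)\,U\le\lfloor4n/3\rfloor U.$$
Lemma 2 gives $N\le nU+(n-2)\nu\le\gamma U$. If there are no rising items, the same argument applies with the signs reversed.

Now suppose that both kinds occur. Let $\mu$ be the number of items with $|d_p|=2$. Each is a rising item at which two paths end, or a falling item at which two paths start. By Lemma 2 b) and (2), these $2\mu$ paths are different, and their other ends have $|d_p|=1$. Thus $3\mu\le nU$.

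Each of these paths consists of items of one kind, so it misses a variable having an item of the other kind. It therefore has at most $n-2$ arcs. Since $2\nu\le nU+\mu$, we get
$$N-nU\le\tfrac12(n-2)(nU+\mu)-2\mu.$$
The right side is affine in $\mu$. At $\mu=0$ it equals $\frac12(n-2)nU$. At $\mu=nU/3$ it is at most $\frac12(n-2)\frac{4n-2}{3}U$. Both values are at most $\frac12(n-2)\lfloor4n/3\rfloor U$.

b) *Constant sum.* All moves are exchanges, so $\sigma_p=0$ and $d_p=w_p$. Paths start in variables with $x^1_j>x^{N+1}_j$ and end in variables with $x^1_j<x^{N+1}_j$. One of these two sets has at most $\lfloor n/2\rfloor$ members. Hence $\nu\le\lfloor n/2\rfloor U$, while $N\le(n-1)\nu$.

c) *Linear $g$.* Number the variables by increasing coefficient in $g$, and let $j(p)$ be the variable of $p$. Each arc lowers $j(p)$ by at least 1, and $\sum_pd_p=0$. For every real $c$, inequality (3) thus gives
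$$N\le\sum_p\bigl(\sigma_p+(j(p)-c)\,d_p\bigr). \tag{4}$$
Let $z$ be the number of negative coefficients. Replacing $x$ by $(U,\dots,U)-x$ if necessary, we may assume $z\le n/2$. Take an integer $c\ge z$. By (2), an item of the variable $j$ contributes to (4) at most
$$j-c\ \ (j>c),\qquad 1+2(c-j)\ \ (z<j\le c),\qquad \max(1,c-j)\ \ (j\le z).$$

Put $m=\lfloor(n+1)/3\rfloor\ge 1$. The cases $n=3m-1,\ 3m,\ 3m+1$ show that
$$m^2+\tfrac12(n-m)(n-m+1)=\lceil n(n+1)/3\rceil. \tag{5}$$
If $z\le m$, the choice $c=m$ bounds $N/U$ by (5). If $z>m$, the choice $c=z$ gives
$$N/U\le1+\tfrac12z(z-1)+\tfrac12(n-z)(n-z+1).$$
This expression decreases for $z\le n/2$, and its value at $z=m$ does not exceed (5).

d) *Linear $g$ and constant sum.* Use (4) with $\sigma_p=0$, $|d_p|\le1$ and $c=(n+1)/2$. Then $N\le U\sum_j|j-c|=\lfloor n^2/4\rfloor U$. The theorem is proved.

REMARK 1. Decomposing exchanges into chains is a standard device in the study of levels [10, 3]. The use of the rank of a slope as a potential, as in (4), goes back to Gusfield [11].

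## 3. Families of lines with prescribed slopes and many vertices on one level

We consider finite families of lines $y=st+c$, with repetitions allowed. A *$k$-vertex* is a point that lies on exactly two lines, of different slopes, and has exactly $k$ lines strictly below it. All $k$-vertices lie on the graph of the $(k+1)$-th smallest height, so they have different abscissae.

Fix an integer $A\ge1$. For $\alpha=(\alpha_1,\dots,\alpha_h)$ with positive entries, put
$$Z_\varepsilon(\alpha)=\Bigl\{\sum_{i=1}^h d_i\alpha_i\varepsilon^i: d_i\in\{1,\dots,A\}\Bigr\},\qquad M_h=(2^h-1)A^{h-1}.$$
For small $\varepsilon>0$, the set $Z_\varepsilon(\alpha)$ has $A^h$ elements. The constants in $O(\varepsilon)$ may depend on all data other than $\varepsilon$.

LEMMA 3. *Let $h\ge0$, let $s_0<\dots<s_{2^h}$, and let $\alpha\in\mathbf R^h$ be positive. There are a positive $\beta\in\mathbf R^h$ and, for all sufficiently small $\varepsilon>0$, a family of lines with these slopes such that:*

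*a) the intercepts for the slope $s_0$ form $Z_\varepsilon(\alpha)$, those for the slope $s_{2^h}$ form a translate of $Z_\varepsilon(\beta)$, and there are $M_h$ other lines;*

*b) for each pair of consecutive slopes there are $A^h$ marked $k_h$-vertices on lines with these slopes, where $k_h$ depends only on $h$ and $A$;*

*c) all intercepts and all coordinates of marked vertices are $O(\varepsilon)$.*

PROOF. For $h=0$, take two lines through the origin and $k_0=0$.

Let $h\ge1$. Subtracting a constant from all slopes, we may assume that the middle slope is zero. Apply the induction hypothesis to the nonpositive slopes and to $(\alpha_2,\dots,\alpha_h)$. This gives a family $L^-$ whose horizontal lines have as intercepts a translate of some $Z_\varepsilon(\alpha')$. Apply the hypothesis again, to the nonnegative slopes and to $\alpha'$. This gives a family $L^+$ and a vector $(\beta_2,\dots,\beta_h)$.

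Translate $L^+$ vertically so that the horizontal lines of the two families coincide. Then shrink both families about the origin by the factor $\varepsilon$. Their intercepts and marked vertices are now $O(\varepsilon^2)$.

Put $\omega=\alpha_1\varepsilon/|s_0|$. For $d=1,\dots,A$, take a copy of $L^-$ shifted to the right by $d\omega$ and a copy of $L^+$ shifted to the right by $(d+\frac12)\omega$. The horizontal lines are common to all copies, and we keep them only once. Statement a) holds with $\beta_1=\alpha_1s_{2^h}/|s_0|$, since
$$A^{h-1}+2AM_{h-1}=M_h.$$
Statement c) is clear.

Consider a marked vertex of one copy. Its height is $O(\varepsilon^2)$. At its abscissa, each nonhorizontal line of another copy has height at least a positive constant times $\varepsilon$ in absolute value. Such a line is therefore strictly below the vertex if it belongs to a copy of $L^-$ on the left or to a copy of $L^+$ on the right. Otherwise it is strictly above the vertex.

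For the $d$-th copy of $L^-$, the number of other copies whose nonhorizontal lines pass below is $(d-1)+(A-d+1)=A$. For the $d$-th copy of $L^+$, it is $d+(A-d)=A$. Every copy has $A^{h-1}+M_{h-1}$ nonhorizontal lines. Hence b) holds with
$$k_h=k_{h-1}+A(A^{h-1}+M_{h-1}).$$
The lemma is proved.

We now remove the restriction on the number of slopes. Write $Z_\varepsilon=Z_\varepsilon(1,\dots,1)$.

LEMMA 4. *Let $1\le W\le2^h$ and $s_0<\dots<s_W$. For all sufficiently small $\varepsilon>0$ there is a family of lines with these slopes such that:*

*a) the intercepts for the slope $s_0$ form $Z_\varepsilon$;*

*b) at most $A^h+M_h$ lines have the slope $s_W$, and at most $M_h$ lines have intermediate slopes;*

*c) there are $WA^h$ marked $k_h$-vertices, and their coordinates and all intercepts are $O(\varepsilon)$.*

PROOF. Insert $2^h-W$ auxiliary slopes between $s_{W-1}$ and $s_W$, and apply Lemma 3. Keep the marked vertices of the first $W$ pairs of consecutive slopes, and denote them from left to right by $z_1,\dots,z_V$, where $V=WA^h$.

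Call a line *steep* if its slope exceeds $s_{W-1}$. There are at most $A^h+M_h$ steep lines. Let $m_i$ be the number of steep lines strictly below $z_i$, and let $o_i\in\{0,1\}$ be the number through $z_i$.

Compare the $k_h+1$ lowest lines just after $z_i$ with the $k_h+1$ lowest lines just before $z_{i+1}$. These two sets contain $m_i$ and $m_{i+1}+o_{i+1}$ steep lines, respectively. Every line in the first set only has a larger slope than every line in the second set only, because the two lines have changed order. Therefore
$$m_i\ge m_{i+1}+o_{i+1}.$$

Let $y_i$ be the intercept of the line of slope $s_W$ through $z_i$. The $(k_h+1)$-th smallest height has slope at most $s_W$ everywhere, and a smaller slope just after each $z_i$. Hence $y_1>\dots>y_V$.

Delete the steep lines, and insert the following lines of slope $s_W$:

- $o_i$ lines with intercept $y_i$, for each $i$;
- $m_i-m_{i+1}-o_{i+1}$ lines with intercept $(y_i+y_{i+1})/2$, for each $i<V$;
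- $m_V$ lines with intercept $y_V-\varepsilon$.

Exactly $m_i$ new lines lie strictly below $z_i$, and $o_i$ pass through it. So each $z_i$ is still a $k_h$-vertex. The number of new lines is $m_1+o_1\le A^h+M_h$, which completes the proof.

REMARK 2. For equally spaced slopes, Lemma 3 is essentially the dual form of Nivasch's construction [8], which simplifies that of Tóth [7]. Arbitrary slopes will be needed to keep $f$ and $g$ convex. The fact that $Z_\varepsilon$ does not depend on the slopes will allow the same items to serve in two different families.

## 4. Construction of parametric problems from transfer plans

We describe a problem first on a coarse scale, by finitely many points $R=(a_R,b_R)$ with $b_R>0$. The cost of $R$ at time $t$ is $a_R+tb_R$. Each point is *owned* by one of the $n$ variables and is a *source*, a *sink* or a *relay*. Sources and sinks are called *terminals*.

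Each source $P$ is joined to exactly one sink $Q$, with $a_P<a_Q$ and $b_P>b_Q$. The segment $PQ$ is a *transfer*. All its points have the same cost $\lambda$ at one time $\tau>0$, and we call $\tau$ and $\lambda$ its *time* and *price*. A sink may belong to several transfers or to none. Each relay is attached to one transfer, and the relays of a transfer are distinct interior points of it.

Such a system is a *plan of capacity* $u\in\{1,2\}$ if the following conditions hold.

(P1) Each variable owns at most $u$ terminals. Two points with the same owner either have equal $b$, or one is strictly smaller than the other in both coordinates.

(P2) The transfers have different times. At the time of a transfer, only its two ends and its own relays have cost equal to its price.

(P3) All prices are nonzero, and at least one is negative. There are integers $\kappa_1\ge\kappa_2\ge0$ such that, at the time of each transfer, the number of terminals cheaper than its price is $\kappa_1$ if the price is negative and $\kappa_2$ if it is positive.

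If there are $F$ transfers, the *value* of the plan is
$$v=F+(\text{number of relays})+\kappa_1-\kappa_2.$$
From now on, $h=\lceil\log_2(n-1)\rceil$.

THEOREM 2. *Given a plan of capacity $u$ and value $v$, for every $U$ there are positive separable convex functions $f,g$ and a set*
$$D=\Bigl\{x\in \mathbf Z^n:\ 0\le x_j\le U_j,\quad K_2\le\sum_jx_j\le K_1\Bigr\},\qquad U_j\le U, \tag{6}$$
*for which*
$$N\ge\bigl(1-14hn^2U^{-1/h}\bigr)\frac vu\,U.$$
*If $\kappa_1=\kappa_2$, then $K_1=K_2$. If the points of each variable have a common $b$, then $g$ is linear.*

PROOF. We may assume $14hn^2U^{-1/h}<1$, since otherwise the bound is trivial. Put
$$X=(U/u)^{1/h},\qquad A=\lfloor X\rfloor-6n^2,\qquad M=M_h,\qquad T=A^h+FM.$$
As $X\ge U^{1/h}/2>7n^2$, we have $A\ge1$.

*The items.* We replace each point $R$ by a cluster of items $(a_R+c,\ b_R)$ with the same owner, and we call $c$ the *offset*. Let $\varepsilon>0$ be sufficiently small.

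Consider a transfer with $W-1$ relays. Its $W+1$ points have different owners by (P1), so $W\le n-1\le2^h$. Apply Lemma 4 with the $b$-coordinates of these points as slopes. A line of slope $b_R$ and intercept $c$ gives an item with offset $c$ in the cluster of $R$. The cost of this item is
$$\lambda+b_R(t-\tau)+c.$$
Thus the cost lines form a translate of the family in Lemma 4. Every transfer requires the same offsets $Z_\varepsilon$ at its sink, and we create these items only once. A sink belonging to no transfer also receives the offsets $Z_\varepsilon$.

For each transfer, let $E\le(F-1)M$ be the number of items in the clusters of those relays of other transfers that are cheaper than $\lambda$ at time $\tau$. Add $(F-1)M-E$ items with offset $-\sqrt\varepsilon$ to its source. Every terminal now has at most $T$ items. Add items with offset $+\sqrt\varepsilon$ until every terminal has exactly $T$.

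The marked vertices of a transfer lie within $O(\varepsilon)$ of $(\tau,\lambda)$. By (P2), the cluster of any point not belonging to this transfer lies wholly below or wholly above them. By (P3), the number of cost lines strictly below each marked vertex is $K_i-1$, where
$$K_i=\kappa_iT+k_h+(F-1)M+1,$$
with $i=1$ for a negative price and $i=2$ for a positive price. The marked vertices have different positive abscissae, and their heights have the signs of the corresponding prices.

These properties survive a sufficiently small perturbation of the $a$-coordinates of the items. We make such a perturbation so that no two costs vanish at the same time.

*The functions.* By (P1), the items of each variable $j$ form a chain. Let $U_j$ be their number. List them in increasing order, and use their coordinates as the successive increments of $f_j$ and $g_j$. These functions are convex, and we continue them linearly beyond $U_j$. Adding constants makes $f$ and $g$ positive. The last two assertions of the theorem are immediate.

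Since $F\le un$ and $M\le2nA^{h-1}$, we have
$$U_j\le uT+FM\le u(A^h+6n^2A^{h-1})\le u(A+6n^2)^h\le U.$$

*The breaking points.* For $t\ge0$, the items of each variable are listed in order of nondecreasing cost. Up to an affine function of $t$, the value $\varphi(t)$ is therefore the least cost of a set of items of size between $K_2$ and $K_1$.

Near a marked vertex of negative height, this least cost is the sum of the $K_1$ smallest costs. Near a marked vertex of positive height, it is the sum of the $K_2$ smallest costs. In both cases the last chosen line changes at the vertex, and so does the slope of $\varphi$. Each transfer with $W-1$ relays thus gives $WA^h$ breaking points.

All costs increase with $t$. For each integer $K$ with $K_2<K\le K_1$, there is a time at which the number of negative costs drops from $K$ to $K-1$. Near that time the least cost is $\sum_p\min(0,c_p(t))$, so its slope changes. There are more than $K_1$ negative costs at a marked vertex of negative height, and fewer than $K_2$ at one of positive height. Hence these times are positive and differ from the breaking points already counted. Their number is $(\kappa_1-\kappa_2)T\ge(\kappa_1-\kappa_2)A^h$.

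Altogether,
$$N\ge vA^h\ge vX^h\Bigl(1-\frac{7n^2}{X}\Bigr)^h\ge\bigl(1-14hn^2U^{-1/h}\bigr)\frac vu\,U.$$
The theorem is proved.

## 5. Examples approaching the bounds over a supermatroid of the tree type

The set (6) is a general supermatroid of the tree type [1], since its constraint rows are the unit vectors and the all-ones vector. It remains to find suitable plans.

THEOREM 3. *For all $n\ge3$ and $U\geq 1$, each class of Table 1 contains a problem with positive $f,g$ and a feasible set of the form (6) for which*
$$N\ge\bigl(1-14hn^2U^{-1/h}\bigr)\gamma U,\qquad h=\lceil\log_2(n-1)\rceil.$$

PROOF. By Theorem 2, it suffices to give for each class an appropriate plan with $v/u=\gamma$. All four plans come from one arrangement of terminals. For integers $\ell\ge1$ and $q\ge0$, choose distinct points as follows.

| Points | Number | $a$ within $0.1$ of | $b$ |
|---|---|---|---|
| upper sinks | $\ell$ | $-2$ | 1 |
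| lower sinks | $q$ | $-4$ | 1 |
| early sources | $\ell$ | $-3$ | 2 |
| late sources | $\ell+q$ | $-10$ | 2 |

Number the sinks by increasing $a$ and the sources by decreasing $a$. Join source $i$ to sink $q+i$ for $1\le i\le\ell$. Join source $\ell+i$ to sink $i$ for $1\le i\le\ell+q$. Each upper sink is thus used twice.

A transfer $PQ$ has time $a_Q-a_P$ and price $2a_Q-a_P$. The times increase with the number of the source. The prices are negative for early sources and positive for late ones. At the transfer from source $i$ to sink $j$, exactly $(2\ell+q-i)+(j-1)$ terminals are cheaper than the price. Thus the terminals satisfy (P2) and (P3), with
$$F=2\ell+q,\qquad\kappa_1-\kappa_2=\ell+q.$$

Taking $q=0$ and omitting the late sources gives the *short arrangement*, with $F=\ell$ and $\kappa_1=\kappa_2=\ell-1$. In both arrangements, these properties survive small displacements of the terminals.

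a) *The general class.* Write $n=3m+q$ with $q\in\{0,1,2\}$, and take $\ell=2m$. Replace each $b$ by $b+\eta a$, with a small $\eta>0$. The sinks now lie on a line $\Gamma_1$ of positive slope, and the sources on a parallel line $\Gamma_2$.

If $q>0$, let $\Gamma_3$ be the polygonal line through the lower sinks and the early sources, taken in order of increasing $a$. It increases strictly in both coordinates.

Every transfer meets $\Gamma_1$ and $\Gamma_2$. It also meets $\Gamma_3$ when this curve is defined. This is clear for a transfer with an early source or a lower sink. Any other transfer runs from $a\approx-10$ on $\Gamma_2$ to $a\approx-2$ on $\Gamma_1$. It therefore crosses the edge of $\Gamma_3$ that runs from $a\approx-3$ on $\Gamma_2$ to $a\approx-4$ on $\Gamma_1$. Transfers have negative slope, so each of these intersections is a single point.

Give every variable two terminals and a curve containing them:

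- $m$ variables receive two upper sinks each, and the curve $\Gamma_1$;
- $q$ variables receive one lower sink and one early source each, and the curve $\Gamma_3$;
- $2m$ variables receive two of the remaining $4m$ sources each, and the curve $\Gamma_2$.

This is possible because $q\le2\le\ell$. The two ends of every transfer have different owners.

For each transfer and each variable $j$ owning neither end, take the intersection of the transfer with the curve of $j$. Slide this point along the transfer, increasing $b$ by $\eta_j$ if the point is the sink and decreasing $b$ by $\eta_j$ otherwise. The resulting point is a relay owned by $j$.

Choose the numbers $\eta_j>0$ small and generic. Then the relays of each transfer are distinct interior points and avoid the lines through the other transfers, which gives (P2). Points of one variable that were distinct before sliding remain strictly comparable. Points of one variable that coincided are relays and receive the same $b$. This gives (P1), with $u=2$.

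There are $F=4m+q=\lfloor4n/3\rfloor$ transfers, each with $n-2$ relays. Also $\kappa_1-\kappa_2=2m+q=2n-F$. Hence
$$v/u=\tfrac12\bigl((n-1)F+2n-F\bigr)=n+\tfrac12(n-2)\lfloor4n/3\rfloor.$$

b) *Constant sum.* Take the short arrangement with $\ell=\lfloor n/2\rfloor$, and tilt it as in a). Give each terminal to a separate variable, together with the line $\Gamma_1$ or $\Gamma_2$ containing it. If $n$ is odd, give the remaining variable the line $\Gamma_2$ and no terminal. Insert relays as in a). Then $u=1$, $\kappa_1=\kappa_2$ and $v=(n-1)\lfloor n/2\rfloor$.

c) *Linear $g$.* Put $m=\lfloor(n+1)/3\rfloor$. The upper and lower sinks will go to the variables $1,\dots,m$, and each variable will own one terminal.

- If $n=3m$, take $\ell=m$ and $q=0$. Give the sources to the variables $m+1,\dots,n$.
- If $n=3m-1$, take $\ell=m-1$ and $q=1$. Give the lower sink to the variable $m$, and the sources to $m+1,\dots,n$.
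- If $n=3m+1$, take $\ell=m$ and $q=0$. Give the sources to $m+2,\dots,n$. Give the variable $m+1$ an extra sink $(-4,\frac32)$ that belongs to no transfer.

At the time of a transfer $PQ$, the cost of the extra sink minus the price is $-4-(a_P+a_Q)/2$. This is negative for early sources and positive for late ones. The extra sink therefore raises $\kappa_1-\kappa_2$ from $m$ to $m+1$.

Perturb the terminals so that their $b$-coordinates satisfy $b_1<\dots<b_n$, where the index denotes the owner. On a transfer from variable $j$ to variable $i$, place a relay at height $b_k$, owned by $k$, for each $i<k<j$. All points of a variable then have the same $b$, and (P1) holds with $u=1$. Changing the $a$-coordinate of a source moves the relays of its transfer and leaves the other transfers fixed. A generic choice of these coordinates therefore gives (P2).

A transfer from $j$ to $i$, together with its relays, contributes $j-i=(j-m)+(m-i)$ to the value. In all three cases we obtain
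$$v=\sum_{j=m+1}^n(j-m)+2\sum_{i=1}^m(m-i)+m.$$
Indeed, in the second case the sink used only once has $m-i=0$. In the third case the extra sink makes up for the missing term $j=m+1$. By (5), $v=\lceil n(n+1)/3\rceil$.

d) *Linear $g$ and constant sum.* Take the short arrangement with $\ell=\lfloor n/2\rfloor$. Give the sinks to the first $\ell$ variables and the sources to the last $\ell$, one to each. If $n$ is odd, assign the height $\frac32$ to the middle variable. Perturb and insert relays as in c). Then $u=1$, $\kappa_1=\kappa_2$ and $v=\ell(n-\ell)=\lfloor n^2/4\rfloor$. This completes the proof.

COROLLARY 1. *Let $B(n,U)$ be the largest number of breaking points in one of the four classes. For every $n\ge3$,*
$$\sup_U\frac{B(n,U)}U=\lim_{U\to\infty}\frac{B(n,U)}U=\gamma.$$
*If $n\to\infty$ and $U\ge n^{3\log_2n}$, then $B(n,U)/(n^2U)$ tends to $\frac23$ in the general class, to $\frac12$ for constant sum, to $\frac13$ for linear $g$, and to $\frac14$ under both restrictions.*

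PROOF. Combine Theorems 1 and 3. For the second assertion, note that $h\le\log_2n+1$ gives $U^{1/h}\ge n^3/8$.

REMARK 3. The method of [1] selects the minimum product among $x^1,\dots,x^{N+1}$. None of these candidates can be discarded on the basis of the increments of $f$ and $g$ alone. Take $t_{i-1}<t<t_i$, and add $Ct$ to $f$ and $C$ to $g$. The breaking points do not change, while
$$(f+Ct)(g+C)=C^2t+C(f+tg)+fg.$$
For large $C$, every minimizer of this product has the same values of $f$ and $g$ as $x^i$.

Our lower bounds apply to methods that visit all breaking points, such as those of [1, 2]. They are not bounds on the running time of arbitrary algorithms for the product problem. The examples need a range $U$ that is quasi-polynomial in $n$, and they use general convex functions. The worst case for smaller ranges, and for the quadratic functions tested in [1], is not determined here.
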